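\documentclass[11pt,centertags]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[marginratio=1:1,height=8.5in,width=6.5in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Assumption}{Assumptions on the Rows}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Rad}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\vol}{vol}
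\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Uniformity of the Normal Vector]{Uniformity of the Normal Vector for Random Matrices with Intra-row Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the unit normal to $n-1$ independent random rows is from a uniform point of the sphere, in total variation. For real or complex rows with densities, we bound this distance by one statistic of the angle between two copies of a row. For real isotropic log-concave rows the distance is $O(\log n/\sqrt n)$. For real iid standardized subgaussian entries with a bounded density and fourth cumulant $\kappa$, it is $(|\kappa|\sqrt{3/(16\pi)}+o(1))/\sqrt n$. If such entries are not assumed to have a density, the normal still couples to a uniform vector within $e^{-cn}$, with probability $1-O(n^{-1/2})$. For real iid rows with a density and a tail condition on the angle, we give a necessary and sufficient moment condition for asymptotic uniformity.
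\end{abstract}

\maketitle

\section{Introduction}

Universality theorems say that some feature of a Gaussian matrix survives a change in the distribution of the entries. One of the simplest such features concerns the kernel: the unit normal to $n-1$ independent standard Gaussian vectors is exactly uniform on the sphere. The normal also measures the distance from the last row of a square matrix to the span of the other rows, which gives it a central place in work on invertibility \cite{RV08}.

For iid subgaussian entries, Nguyen and Vu \cite{NV} showed that the normal imitates a uniform vector in several respects. They bounded its largest and smallest coordinates, and proved asymptotic normality for any $n^c$ of its coordinates and for its inner product with a fixed vector. For rows with dependent entries, much is known about the projection of a row onto a \emph{uniform} direction \cite{BCG,K07}, but the direction that arises in matrix problems is the normal. In their study of the circular law, Connell and Patel \cite[Section 2]{CP} singled out the measure which the span of the rows induces on the Grassmannian. Their least singular value hypothesis is a bound on small ball probabilities averaged against this measure. They did not determine the measure itself.

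In this paper we ask whether, in codimension one, that measure is close to the invariant one in total variation. This would settle every statistic of the normal at once. There is reason for doubt, since the direction of a single row is often asymptotically singular to the uniform law. For iid entries the statistic $\sum_j x_j^4$ already separates the two, unless the fourth cumulant vanishes. Nevertheless the answer is yes under weak hypotheses, and it can be read off from two rows.

Let $\K$ be $\R$ or $\C$, let $n\ge4$, and let $\sigma$ be the uniform probability measure on the unit sphere of $\K^n$. For unit vectors put $t(x,y)=|\ip xy|^2$, the squared cosine of their angle.

\begin{Assumption}
The rows $X_1,\dots,X_{n-1}\in\K^n\setminus\{0\}$ are independent, not necessarily identically distributed, and for each $i$:
\begin{enumerate}
\item[(H1)] the direction $\theta_i=X_i/|X_i|$ has a density $f_i$ with respect to $\sigma$;
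\item[(H2)] $\E\,(1-t(\theta_i,\theta_i'))^{-1}<\infty$, where $\theta_i'$ is an independent copy of $\theta_i$.
\end{enumerate}
\end{Assumption}

Put $m=n-2$ if $\K=\R$ and $m=n-1$ if $\K=\C$, and define
\[
\Delta_i=\E\,\frac1{1-t(\theta_i,\theta_i')}-\frac m{m-1}.
\]
We will see that $\Delta_i\ge0$, and that it vanishes for uniform $\theta_i$. The \emph{normal vector} $u$ is a unit vector orthogonal to all the rows, multiplied by an independent uniform sign or phase. We write $U$ for a vector with law $\sigma$, and $\TV(u,U)=\sup_B|\P(u\in B)-\sigma(B)|$. Finally, $\Rad f(v)$ is the spherical Radon transform, that is, the mean of $f$ over the unit sphere of $v^\perp$.

The following estimate underlies all of our results.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $\eps^2=n\sum_{i=1}^{n-1}\Delta_i$. Then $u$ has a density $\rho$ with respect to $\sigma$, and
\[
\Big\|\rho-1-\sum_{i=1}^{n-1}(\Rad f_i-1)\Big\|_{L^1(\sigma)}\le26\,\eps^2,
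\qquad \TV(u,U)\le4\eps .
\]
\end{theorem}

For identically distributed real rows this leads to a characterization.

\begin{theorem}\label{thm:fourth}
For each $n$, let the rows be iid in $\R^n$ and satisfy (H1). Write $t=t(\theta_1,\theta_1')$, and suppose that $n^2\,\E[t^3/(1-t)]\to0$. Then $\TV(u,U)\to0$ if and only if
\[
\E t=\frac1n+o(n^{-2})\qquad\text{and}\qquad n^2\,\E t^2\to3 .
\]
\end{theorem}

We then treat the two standard classes of rows. Isotropic means centered with identity covariance.

\begin{theorem}\label{thm:logconcave}
If the rows are independent isotropic log-concave vectors in $\R^n$, then $\TV(u,U)\le C\log n/\sqrt n$ for an absolute constant $C$.
\end{theorem}

\begin{theorem}\label{thm:iid}
Let the entries be iid copies of a fixed real subgaussian variable $\xi$ with mean $0$ and variance $1$, and let $\kappa=\E\xi^4-3$.
\begin{enumerate}
\item If $\xi$ has a bounded density, then
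\[
\sqrt n\;\TV(u,U)\longrightarrow|\kappa|\sqrt{\frac3{16\pi}} .
\]
\item With no assumption of a density, $u$ and $U$ can be coupled so that
\[
\P(|u-U|>e^{-cn})\le Cn^{-1/2},
\]
where $c,C>0$ depend only on $\xi$.
\end{enumerate}
\end{theorem}

In both settings the limit laws of the extreme coordinates of $U$ pass to $u$. For instance, $\P(n^{3/2}\min_j|u_j|>s)\to e^{-s\sqrt{2/\pi}}$ for $s\ge0$, and $n\max_ju_j^2$ has the same Gumbel limit as the largest of $n$ squared independent standard Gaussians.

We can also evaluate the averaged quantity of \cite{CP} in codimension one. Its real form is the first probability below, divided by $2\delta$.

\begin{corollary}\label{cor:dist}
Let $X_1,\dots,X_n$ be independent isotropic log-concave vectors in $\R^n$, and let $g$ be a standard Gaussian variable. For every $\delta>0$,
\[
\big|\P\big(\dist(X_n,\spn(X_1,\dots,X_{n-1}))\le\delta\big)-\P(|g|\le\delta)\big|\le C\delta\,\frac{\log n}{\sqrt n}.
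\]
\end{corollary}

\begin{remark}
By Theorem \ref{thm:iid}(1) for the cube, Theorem \ref{thm:logconcave} is optimal up to the logarithm. The exponential scale in Theorem \ref{thm:iid}(2) is also of the right order. Sign matrices of full rank have at most $2^{n(n-1)+1}$ normal vectors, and the caps of radius $2^{-n-1}$ about them have total measure at most $2^{2-n}$. We do not find the best $c$. Nor do we treat spans of codimension above two over $\R$, or above one over $\C$.
\end{remark}

The proof of Theorem \ref{thm:main} rests on two observations. In real codimension two, the Jacobian in the Blaschke--Petkantschin formula is a squared determinant, so the density of the span is a mixed discriminant. Moreover this density need only be bounded from below, since its integral is one. The formula itself is classical \cite[Section 7.2]{SW}. The use of two copies of a vector to study its typical projections is developed in \cite{BCG}, and their inner product is studied for log-concave measures in \cite{JLV}.

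\section{The Radon Transform}\label{sec:radon}

Let $\beta=\dim_\R\K$, so that $\beta(n-m)=2$ for both fields. We give the Grassmannian $\Gr_{n,k}$ of $k$-dimensional subspaces of $\K^n$ its invariant probability measure, and write $\E_W$ for the corresponding mean. Let $\sigma_W$ be the uniform probability measure on the unit sphere of $W$, and put
\[
\Rad_k\phi(W)=\int\phi\,d\sigma_W,\qquad\text{so that}\qquad \Rad\phi(v)=\Rad_{n-1}\phi(v^\perp).
\]
For $\phi\in L^1(\sigma)$ this is defined for almost every $W$. We write $\vol(x_1,\dots,x_k)^2=\det(\ip{x_i}{x_j})$, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The letters $c,C$ denote positive constants independent of $n$.

We begin with a form of the Blaschke--Petkantschin formula.

\begin{lemma}\label{lem:BP}
Let $k\le l\le n$. Choose $W\in\Gr_{n,l}$ uniformly, and then choose $x_1,\dots,x_k$ independently from $\sigma_W$. The law of $(x_1,\dots,x_k)$ has a density proportional to $\vol(x_1,\dots,x_k)^{-\beta(n-l)}$ with respect to $\sigma^{\otimes k}$.
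\end{lemma}

\begin{proof}
Both laws are invariant under the isometries of $\K^n$, so each is determined by the law of the Gram matrix $G$. By the Wishart density, the off-diagonal entries of $G$ for $k$ uniform unit vectors in $\K^l$ have density proportional to $(\det G)^{\beta(l-k+1)/2-1}$. Divide this by the same expression with $n$ in place of $l$.
\end{proof}

For $k=2$ and $l=m$ the density is
\begin{equation}\label{eq:two}
\frac{m-1}m\cdot\frac1{1-t(x,y)} .
\end{equation}
The constant is fixed by the fact that $1-t$ has mean $1-1/m$ under $\sigma_W^{\otimes2}$. In particular $\int(1-t(x,y))^{-1}d\sigma(y)=m/(m-1)$ for every $x$.

\begin{definition}
For real $\phi\in L^1(\sigma)$ and $j\ge1$, let
\[
D_j(\phi)=\iint t(x,y)^j\phi(x)\phi(y)\,d\sigma\,d\sigma=\Big|\int(xx^*)^{\otimes j}\phi(x)\,d\sigma\Big|^2 .
\]
Call $\phi$ \emph{admissible} if it has mean zero and $\phi(x)\phi(y)/(1-t(x,y))$ is integrable. For such $\phi$ put
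\[
\Delta(\phi)=\sum_{j\ge1}D_j(\phi),\qquad H_\phi(W)=m\int xx^*\phi(x)\,d\sigma_W(x)\quad(W\in\Gr_{n,m}).
\]
\end{definition}

If $f$ is the density of a direction $\theta$ satisfying (H2), then $f-1$ is admissible, and
\[
D_j(f-1)=\E\,t(\theta,\theta')^j-\E\,t(U,U')^j .
\]
The nonnegativity of this difference is Welch's inequality \cite{Welch}. Summing over $j$ gives $\Delta_i=\Delta(f_i-1)\ge0$.

\begin{lemma}\label{lem:second}
For admissible $\phi$,
\[
\E_W(\tr H_\phi)^2=\E_W|H_\phi|^2=m(m-1)\Delta(\phi),\qquad
\|\Rad\phi\|_2^2\le\|\Rad_m\phi\|_2^2\le\Delta(\phi).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:two}, the two expectations are $m(m-1)$ times the integrals of $\phi(x)\phi(y)$ against $1/(1-t)$ and $t/(1-t)$ respectively. Since $\phi$ has mean zero, both integrals equal $\Delta(\phi)$. The bound on $\Rad_m\phi$ follows from $\tr H_\phi=m\Rad_m\phi$. Finally, $\Rad\phi(v)$ is the mean of $\Rad_m\phi(W)$ over $W\subset v^\perp$, so Jensen's inequality gives the remaining bound.
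\end{proof}

For the rest of this section $\K=\R$. We use standard facts on spherical harmonics, see \cite[Chapter 3]{Groemer}. A spherical harmonic of degree $q$ has the form $T(x)=T(x,\dots,x)$ for a unique traceless symmetric $q$-tensor $T$, and
\begin{equation}\label{eq:harm}
\|T\|_{L^2(\sigma)}^2=\frac{q!\,|T|^2}{n(n+2)\cdots(n+2q-2)} .
\end{equation}
The operator $\Rad$ multiplies harmonics of degree $2$ by $-1/(n-1)$, and those of degree $4$ by $3/(n^2-1)$. Let $\phi^{(q)}$ be the component of $\phi$ of degree $q$, and put
\[
h_q(\phi)=\sup\Big\{\int T\phi\,d\sigma:\ T\text{ a traceless symmetric $q$-tensor},\ |T|=1\Big\}.
\]

\begin{lemma}\label{lem:low}
Let $\phi\in L^1(\sigma)$ have mean zero.
\begin{enumerate}
\item $D_1=h_2^2$ and $h_4^2\le D_2\le h_2^2+h_4^2$.
\item $c\,h_q\le\|\Rad\phi^{(q)}\|_2\le C\,h_q$ for $q=2,4$.
\item If $\phi$ is admissible, then $\|\Rad\phi-\Rad\phi^{(2)}-\Rad\phi^{(4)}\|_2^2\le\sum_{j\ge3}D_j(\phi)$.
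\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\int xx^*\phi\,d\sigma$ is traceless, so $D_1=h_2^2$. Among symmetric $4$-tensors, the orthogonal complement of the traceless ones consists of the symmetrizations of $B\otimes I$ with $B$ a symmetric matrix. Such a tensor has squared norm
\[
\tfrac16\big((n+4)|B|^2+(\tr B)^2\big)\ge|B|^2,
\]
and its value on the sphere is $\ip x{Bx}$. The integral of this function against $\phi$ is at most $h_2|B|$. This proves (1).

By \eqref{eq:harm} and duality, $\|\phi^{(q)}\|_2$ is comparable to $n^{q/2}h_q$. The multipliers above then give (2).

For (3), the function $\chi=\phi-\phi^{(2)}-\phi^{(4)}$ is admissible, and $D_1(\chi)=D_2(\chi)=0$. The kernel $t^j$ is invariant, positive semidefinite and of finite rank, so it acts on the harmonics of each degree as a nonnegative scalar. Hence $D_j(\chi)\le D_j(\phi)$ for all $j$. Now apply Lemma \ref{lem:second} to $\chi$.
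\end{proof}

The terms with $j\ge3$ are small for simple reasons. Let $P_v$ be the orthogonal projection onto $v^\perp$. We say that $X$ is \emph{$K$-regular}, where $K\ge1$, if
\[
\E\ip Xv^{16}\le K\qquad\text{and}\qquad\E|P_vX|^{-16}\le Kn^{-8}\qquad\text{for all unit vectors }v .
\]

\begin{lemma}\label{lem:tail}
If $X$ is $K$-regular and its direction $\theta$ has density $f$, then for $1\le j\le4$,
\[
\sum_{l\ge j}D_l(f-1)\le\E\frac{t(\theta,\theta')^j}{1-t(\theta,\theta')}\le Kn^{-j}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $D_l\le\E t^l$. Given $\theta'=v$, we have $t/(1-t)=\ip Xv^2/|P_vX|^2$. By Cauchy--Schwarz its fourth moment is at most $Kn^{-4}$. Since $t^j/(1-t)\le(t/(1-t))^j$, the second inequality follows from Jensen's inequality.
\end{proof}

The next example shows that the fourth moment condition in Theorem \ref{thm:fourth} is a real restriction.

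\begin{example}
Let $n$ be even, fix $0<a<1$, and let $\omega$ be a uniform sign. Let $X$ be a standard Gaussian vector whose first $n/2$ coordinates are multiplied by $\sqrt{1+\omega a}$, and whose others are multiplied by $\sqrt{1-\omega a}$. Then $X$ is isotropic, it is $K$-regular for large $n$ with $K=K(a)$, and its one-dimensional marginals have uniformly bounded densities. Given the two signs, $\sqrt n\ip\theta{\theta'}$ converges in law to $N(0,1+\omega\omega'a^2)$. By Lemma \ref{lem:tail} the variables $(nt)^2$ are uniformly integrable, so $n^2\E t^2\to3(1+a^4)$. Thus $\TV(u,U)$ does not tend to zero.
\end{example}

\section{Distribution of the Span}\label{sec:span}

Let $k<n$. For $\phi_1,\dots,\phi_k\in L^1(\sigma)$, push the signed measure $\prod_i\phi_i(x_i)\,d\sigma^{\otimes k}$ forward to $\Gr_{n,k}$ by taking the span. By Lemma \ref{lem:BP} with $l=k$, the image has density
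\begin{equation}\label{eq:S}
S_k(\phi_1,\dots,\phi_k)(W)=
\frac{\int\vol(x_1,\dots,x_k)^{\beta(n-k)}\prod_i\phi_i(x_i)\,d\sigma_W^{\otimes k}}
{\int\vol(x_1,\dots,x_k)^{\beta(n-k)}\,d\sigma_W^{\otimes k}} .
\end{equation}
This expression is symmetric and multilinear. By invariance, $S_k(\phi,1,\dots,1)=\Rad_k\phi$. For $k=m$ the exponent is $2$, and the integral can be evaluated.

\begin{lemma}\label{lem:cycle}
Let $\phi_1,\dots,\phi_j$ be admissible, with $1\le j\le m$. Put $H_i=H_{\phi_i}(W)$ and $a_i=\max(|\tr H_i|,|H_i|)$. Then for almost every $W$,
\[
|S_m(\phi_1,\dots,\phi_j,1,\dots,1)(W)|\le\binom mj^{-1}a_1\cdots a_j .
\]
\end{lemma}

\begin{proof}
The mean squared distance from a uniform unit vector of $W$ to a fixed $l$-dimensional subspace of $W$ is $(m-l)/m$. Hence the denominator of \eqref{eq:S} is $m!/m^m$. For the same reason, integrating out $x_m,\dots,x_{j+1}$ in the numerator leaves the weight
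\[
\frac{(m-j)!}{m^{m-j}}\,\vol(x_1,\dots,x_j)^2 .
\]
Expanding the Gram determinant over permutations gives
\[
S_m(\phi_1,\dots,\phi_j,1,\dots,1)=\frac{(m-j)!}{m!}\sum_{\pi}\sgn(\pi)\prod_{(i_1\cdots i_r)}\tr(H_{i_1}\cdots H_{i_r}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,j\}$ and the product is over the cycles of $\pi$. For $r\ge2$ we have $|\tr(H_{i_1}\cdots H_{i_r})|\le|H_{i_1}|\cdots|H_{i_r}|$. So each of the $j!$ products is at most $a_1\cdots a_j$ in absolute value.
\end{proof}

\begin{theorem}[Real codimension two]\label{thm:span}
Let $X_1,\dots,X_m$ be independent vectors in $\K^n$ satisfying (H1) and (H2). The density $S=S_m(f_1,\dots,f_m)$ of their span satisfies
\[
\Big\|S-1-\sum_{i=1}^m\Rad_m(f_i-1)\Big\|_1\le24(m-1)\sum_{i=1}^m\Delta_i .
\]
\end{theorem}

\begin{proof}
Put $\phi_i=f_i-1$, define $a_i$ as in Lemma \ref{lem:cycle}, and let $\bar a=\frac1m\sum_ia_i$. Write
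\[
L=\sum_i\Rad_m\phi_i=\frac1m\sum_i\tr H_i,\qquad\text{so that}\qquad|L|\le\bar a .
\]
Expand $S_m(1+\phi_1,\dots,1+\phi_m)$ by multilinearity. The terms of order zero and one give $1+L$. By Lemma \ref{lem:cycle} and Maclaurin's inequality, the terms of order $j$ contribute at most
\[
\binom mj^{-1}\sum_{|I|=j}\prod_{i\in I}a_i\le\bar a^{\,j}
\]
in absolute value.

Let $r=S-1-L$. Where $\bar a\le1/2$, summing over $j\ge2$ gives $|r|\le2\bar a^2$. Where $\bar a>1/2$, we use $S\ge0$ to get $r\ge-1-\bar a\ge-6\bar a^2$. Hence the negative part of $r$ satisfies $r_-\le6\bar a^2$ almost everywhere. Since $S$ is a probability density and $L$ has mean zero, $r$ has mean zero. Therefore
\[
\|r\|_1=2\|r_-\|_1\le12\,\E_W\bar a^2\le\frac{12}m\sum_i\E_Wa_i^2 .
\]
Lemma \ref{lem:second} gives $\E_Wa_i^2\le2m(m-1)\Delta_i$, which completes the proof.
\end{proof}

For the necessity in Theorem \ref{thm:fourth} we need a pointwise bound from above.

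\begin{lemma}\label{lem:urysohn}
For iid rows in $\R^n$ whose direction has density $f$, the density of $u$ satisfies $\rho\le(\Rad f)^{n-1}$ almost everywhere.
\end{lemma}

\begin{proof}
Let $W=v^\perp$ and $k=n-1$. Let $Z_f\subset W$ be the zonoid with support function $y\mapsto\int|\ip xy|f(x)\,d\sigma_W(x)$. Its volume is
\[
\frac{2^k}{k!}\int\vol(x_1,\dots,x_k)\prod_if(x_i)\,d\sigma_W^{\otimes k},
\]
see \cite[Section 5.3]{Schneider}. By \eqref{eq:S}, $\rho(v)$ is the ratio of the volumes of $Z_f$ and of the ball $Z_1$. The ratio of their mean widths is $\Rad f(v)$. The claim is now Urysohn's inequality, which says that a ball has the largest volume among convex bodies of given mean width.
\end{proof}

\section{Moment Estimates}\label{sec:moments}

In this section $X\in\R^n$ is a single row, $f$ is the density of $\theta=X/|X|$, and $n$ is large. The quantities $\Delta$, $D_j$ and $h_q$ refer to $f-1$ unless another argument is shown. If $X$ is $K$-regular, Lemmas \ref{lem:low} and \ref{lem:tail} give
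\begin{equation}\label{eq:reduce}
\Delta\le2h_2^2+h_4^2+Kn^{-3}.
\end{equation}

\subsection{Log-concave Rows}

We use three published facts about an isotropic log-concave vector $X\in\R^n$.
\begin{itemize}
\item Its one-dimensional marginals have densities at most $1$, and their moments of each order are bounded by absolute constants \cite[Section 5]{LV}.
\item $\P(|X|\le s\sqrt n)\le s^{c\sqrt n}$ for all $s$ below an absolute constant \cite{Paouris}.
\item The Poincar\'e inequality $\Var F(X)\le\psi\,\E|\nabla F(X)|^2$ holds with $\psi=C\log n$ \cite{K23}.
\end{itemize}
The vector $P_vX$ is isotropic and log-concave in $v^\perp$. So the first two facts show that $X$ is $K$-regular for an absolute constant $K$.

\begin{proposition}\label{prop:lc}
Let $X$ be isotropic and log-concave, and put $Q=|X|^2/n$. Then
\begin{equation}\label{eq:Q}
\|Q^{-1}-1\|_2+\|Q^{-2}-1\|_2\le C\sqrt{\psi/n},
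\end{equation}
and $\Delta\le C\psi^2n^{-3}$.
\end{proposition}

\begin{proof}
Let $F=Q-1$. The Poincar\'e inequality applied to $F$ and to $F^2$ gives
\[
\|F\|_2^2\le4\psi/n,\qquad\|F\|_4^4\le\|F\|_2^4+4\psi\|F\|_4^2\,\||\nabla Q|\|_4^2 .
\]
Since $\||\nabla Q|\|_4^2=4\|Q\|_2/n\le C/n$, we get $\|F\|_4\le C\sqrt{\psi/n}$. Regularity gives $\E Q^{-8}\le K$, and \eqref{eq:Q} follows from H\"older's inequality.

Next we estimate harmonic polynomials of $X$, one degree at a time. If $T$ is a traceless symmetric $q$-tensor with $q\ge3$, its slices $T_i=T(e_i,\cdot,\dots,\cdot)$ are traceless, and
\[
T(x)=\sum_ix_iT_i(x),\qquad\partial_iT=qT_i,\qquad\sum_i|T_i|^2=|T|^2 .
\]
The coordinates of $X$ are centered with unit variance. Cauchy--Schwarz and the Poincar\'e inequality therefore give
\begin{equation}\label{eq:step}
|\E T(X)|\le\sqrt n\Big(\sum_i\Var T_i(X)\Big)^{1/2},\qquad\Var T(X)\le q^2\psi\sum_i\E T_i(X)^2 .
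\end{equation}
For $q=2$, isotropy and the Poincar\'e inequality give $\E T(X)=0$ and $\Var T(X)\le4\psi|T|^2$. For $q=3$, \eqref{eq:step} then gives
\[
|\E T(X)|\le2\sqrt{\psi n}\,|T|,\qquad\Var T(X)\le36\psi^2|T|^2 .
\]
For $q=4$, it gives in turn
\[
|\E T(X)|\le6\psi\sqrt n\,|T|,\qquad\|T(X)\|_2\le C\psi^{3/2}\sqrt n\,|T| .
\]

Finally $T(\theta)=n^{-q/2}Q^{-q/2}T(X)$, so that
\[
|\E T(\theta)|\le n^{-q/2}\big(|\E T(X)|+\|T(X)\|_2\|Q^{-q/2}-1\|_2\big).
\]
By \eqref{eq:Q} we obtain $h_2\le C\psi n^{-3/2}$ and $h_4\le Cn^{-2}(\psi\sqrt n+\psi^2)\le C\psi n^{-3/2}$. Now use \eqref{eq:reduce}.
\end{proof}

\subsection{Independent Entries}

Let $X=(\xi_1,\dots,\xi_n)$ have iid entries with mean $0$, variance $1$ and $\E e^{\xi_1^2/B^2}\le2$. In this subsection the law of the entries may depend on $n$, and constants depend only on $B$.

\begin{lemma}\label{lem:reg}
There is $c_0>0$ with the following property. If $\xi_1$ has a density bounded by $\Lambda\le e^{c_0n}$, then $X$ is $C$-regular, and $Z=\sum_{i>4}\xi_i^2$ satisfies $\E Z^{-8}\le Cn^{-8}$.
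\end{lemma}

\begin{proof}
The marginals $\ip Xv$ are uniformly subgaussian, which gives the first condition for regularity. By the Hanson--Wright inequality \cite{RV13}, $\P(|P_vX|^2\le n/2)\le2e^{-c_1n}$.

Choose $i_0$ maximizing $|v_i|$. If $|P_vX|\le r$, then $|\xi_i-\xi_{i_0}v_i/v_{i_0}|\le2r$ for all $i$. Conditioning on $\xi_{i_0}$ and using $33$ other coordinates gives $\P(|P_vX|\le r)\le(4\Lambda r)^{33}$. Hence $\E|P_vX|^{-32}\le C\Lambda^{32}$. By Cauchy--Schwarz,
\[
\E|P_vX|^{-16}\le(2/n)^8+C\Lambda^{16}e^{-c_1n/2},
\]
and we may take $c_0=c_1/64$. The same argument in dimension $n-4$ bounds $\E Z^{-8}$.
\end{proof}

The leading term of $\Rad f-1$ will be a multiple of the harmonic
\[
Y(x)=\sum_ix_i^4-\frac3{n+2}|x|^4 .
\]
If $G$ is a standard Gaussian vector, expanding $|G|^4$ about $n^2$ shows that $Y(G)$ differs from $\sum_i(G_i^4-6G_i^2+3)$ by a variable bounded in $L^2$. The summands are iid, with mean $0$ and variance $24$. Also $Y(G)=|G|^4\,Y(G/|G|)$, and the two factors are independent. So the central limit theorem gives
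\begin{equation}\label{eq:Y}
\|Y\|_2^2\sim24n^{-3},\qquad\|Y\|_1/\|Y\|_2\to\sqrt{2/\pi},
\end{equation}
with norms taken under $\sigma$.

\begin{proposition}\label{prop:iid}
Under the hypotheses of Lemma \ref{lem:reg}, $\Delta\le Cn^{-3}$. If moreover the law of the entries is fixed and has fourth cumulant $\kappa$, then
\[
\Big\|\Rad f-1-\kappa\sqrt{3/8}\;n^{-3/2}\,\frac Y{\|Y\|_2}\Big\|_2=o(n^{-3/2}).
\]
\end{proposition}

\begin{proof}
Consider a monomial $\theta^\alpha=\xi^\alpha|X|^{-q}$ of degree $q\in\{2,4\}$ in the first four coordinates. Suppose that exactly $r$ variables occur to the first power. Replace $|X|^{-q}=(\sum_i\xi_i^2)^{-q/2}$ by its mixed finite difference in these $r$ variables, each $\xi_i^2$ being compared with $0$. The expectation does not change, because every subtracted term contains a centered factor which is independent of the rest of that term. The mixed difference is at most $CZ^{-q/2-r}$ times the product of these $r$ squares. Since $Z$ is independent of $\xi_1,\dots,\xi_4$, Lemma \ref{lem:reg} gives $|\E\theta^\alpha|\le Cn^{-q/2-r}$. Thus
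\[
|\E\theta_1\theta_2|+|\E\theta_1^3\theta_2|\le Cn^{-3},\qquad
|\E\theta_1^2\theta_2\theta_3|\le Cn^{-4},\qquad
|\E\theta_1\theta_2\theta_3\theta_4|\le Cn^{-6}.
\]

Let $\tilde f$ be the average of $f$ over all changes of sign of the coordinates. The moments of $f$ and $\tilde f$ differ only for monomials with an odd exponent. Counting these monomials gives
\[
D_1(f-\tilde f)+D_2(f-\tilde f)\le C(n^2n^{-6}+n^3n^{-8}+n^4n^{-12})\le Cn^{-4}.
\]
The density $\tilde f$ is invariant under signed permutations. There is no nonzero invariant harmonic of degree $2$, and those of degree $4$ are the multiples of $Y$. Hence $\tilde f^{(2)}=0$ and $\tilde f^{(4)}=\E Y(\theta)\,Y/\|Y\|_2^2$. By Lemma \ref{lem:low}(1) and (2),
\begin{equation}\label{eq:lead}
\Big\|\Rad f^{(2)}+\Rad f^{(4)}-\frac3{n^2-1}\cdot\frac{\E Y(\theta)}{\|Y\|_2^2}\,Y\Big\|_2\le Cn^{-2}.
\end{equation}
Now $\E Y(\theta)=n\E\theta_1^4-3/(n+2)$, and $\theta_1^4\le\xi_1^4Z^{-2}$. So $|\E Y(\theta)|\le C/n$. By \eqref{eq:Y}, \eqref{eq:lead} and Lemma \ref{lem:low}(2), we get $h_2+h_4\le Cn^{-3/2}$. Then \eqref{eq:reduce} gives $\Delta\le Cn^{-3}$.

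Suppose now that the law is fixed. Then $n^2\theta_1^4\to\xi_1^4$ in probability, and these variables are bounded in $L^2$. Hence $n\E Y(\theta)\to\kappa$. Likewise $\sqrt n\ip\theta{\theta'}$ converges in law to $N(0,1)$, and its eighth moment is bounded by Lemma \ref{lem:tail}. Hence $n^3\E t^3\to15$, which is also the limit for uniform directions. So $D_3=o(n^{-3})$, while $\sum_{j\ge4}D_j\le Cn^{-4}$ by Lemma \ref{lem:tail}. The last assertion follows from Lemma \ref{lem:low}(3), \eqref{eq:lead} and \eqref{eq:Y}.
\end{proof}

\section{Proof of Uniformity}

We now assemble the results stated in the introduction. The map $W\mapsto W^\perp$ preserves the invariant measures, so $\rho(v)=S_{n-1}(f_1,\dots,f_{n-1})(v^\perp)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\phi_i=f_i-1$. Over $\C$ we have $m=n-1$, and the first estimate follows directly from Theorem \ref{thm:span}.

Over $\R$ we must add the last row, whose index is $k=m+1$. For a probability density $f$ on the sphere and $h\in L^1(\Gr_{n,m})$, let $J_fh$ be the density of the image of $h(W)f(x)\,dW\,d\sigma(x)$ under $(W,x)\mapsto W+\R x$. Then $\|J_fh\|_1\le\|h\|_1$, and
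\[
J_fS_m(\chi_1,\dots,\chi_m)=S_k(\chi_1,\dots,\chi_m,f)
\]
for all integrable $\chi_1,\dots,\chi_m$. In particular, $J_{f_k}$ maps $S_m(f_1,\dots,f_m)$ to $S_k(f_1,\dots,f_k)$. By symmetry and multilinearity,
\[
J_{f_k}\Big(1+\sum_{i\le m}\Rad_m\phi_i\Big)=1+\sum_{i\le k}\Rad_k\phi_i+\sum_{i\le m}J_1S_m(\phi_i,\phi_k,1,\dots,1).
\]
Lemmas \ref{lem:cycle} and \ref{lem:second} give
\[
\|S_m(\phi_i,\phi_k,1,\dots,1)\|_1\le\binom m2^{-1}\E_W(a_ia_k)\le4\sqrt{\Delta_i\Delta_k}\le2(\Delta_i+\Delta_k).
\]
The sum of these bounds over $i\le m$ is at most $2\eps^2$. The error in Theorem \ref{thm:span} is at most $24\eps^2$, and $J_{f_k}$ does not increase it. This proves the first estimate.

For both fields, Lemma \ref{lem:second} gives $\|\sum_i\Rad\phi_i\|_2\le\sum_i\sqrt{\Delta_i}\le\eps$. Hence
\[
\TV(u,U)=\tfrac12\|\rho-1\|_1\le\tfrac12\eps+13\eps^2 .
\]
This is at most $4\eps$ when $\eps\le1/4$. For larger $\eps$ there is nothing to prove.
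\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fourth}]
The tail hypothesis implies (H2) for large $n$, and it gives $n^2\sum_{j\ge3}D_j\to0$. Since
\[
D_1=\E t-\frac1n,\qquad D_2=\E t^2-\frac3{n(n+2)},
\]
the two moment conditions say precisely that $n^2(D_1+D_2)\to0$. If they hold, then $\eps\to0$ and Theorem \ref{thm:main} applies.

Conversely, suppose that $\TV(u,U)\to0$, so that $\rho\to1$ in probability under $\sigma$. Put
\[
L=(n-1)(\Rad f-1),\qquad P=(n-1)(\Rad f^{(2)}+\Rad f^{(4)}).
\]
Lemma \ref{lem:urysohn} gives $\rho\le e^L$, so $L_-\to0$ in probability. Lemma \ref{lem:low}(3) gives $\|L-P\|_2\to0$, so $P_-\to0$ in probability as well.

The function $P$ has mean zero and is the restriction of a quartic form. Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives $\|P(G)\|_4\le9\|P(G)\|_2$ for this form. Separating $|G|$ from $G/|G|$ yields $\|P\|_4\le9\|P\|_2$ on the sphere. By H\"older's inequality, $\|P_-\|_1=\frac12\|P\|_1\ge c\|P\|_2$. The Paley--Zygmund inequality then shows that $\sigma(P_-\ge c'\|P\|_2)\ge c'$ for an absolute constant $c'>0$. Therefore $\|P\|_2\to0$. Finally, Lemma \ref{lem:low}(1) and (2) give $\|P\|_2^2\ge cn^2(D_1+D_2)$.
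\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
We may assume that $n$ is large. Proposition \ref{prop:lc} gives $\eps^2\le C\psi^2/n$ with $\psi=C\log n$. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
Let $p(v)=\P(|\ip{X_n}v|\le\delta)$, so that $0\le p\le2\delta$. The first probability in the statement is $\E p(u)$. Both probabilities are at most $2\delta$, so we may assume that $n$ is large. By Theorem \ref{thm:logconcave},
\[
|\E p(u)-\E p(U)|\le2\delta\,\TV(u,U)\le C\delta\log n/\sqrt n .
\]

Let $\varphi$ and $\varphi_n$ be the densities of $g$ and of $\sqrt n\,U_1$. The explicit form of $\varphi_n$ gives $\|\varphi_n-\varphi\|_\infty\le C/n$. The variable $\ip{X_n}U$ has density $s\mapsto\E[b\varphi_n(bs)]$, where $b=\sqrt n/|X_n|$. Since $\partial_b(b\varphi(bs))$ is bounded uniformly in $b$ and $s$,
\[
\sup_s|\E[b\varphi_n(bs)]-\varphi(s)|\le\frac Cn\,\E b+C\,\E|b-1|\le C\sqrt{\psi/n}.
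\]
The last step uses $|b-1|\le|b^2-1|$ and \eqref{eq:Q}. Integrating over $[-\delta,\delta]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
(1) Proposition \ref{prop:iid} gives $\eps^2=O(1/n)$. By Theorem \ref{thm:main}, the expansion in Proposition \ref{prop:iid}, and \eqref{eq:Y},
\[
\TV(u,U)=\frac{n-1}2\,\|\Rad f-1\|_1+O(1/n)
=\frac12\sqrt{\frac38}\sqrt{\frac2\pi}\,\frac{|\kappa|}{\sqrt n}+o(n^{-1/2}).
\]
This is the stated limit.

(2) We may assume that $n$ is large. Let $A$ be the $(n-1)\times n$ matrix of rows, and let $\Gamma$ be an independent standard Gaussian matrix of the same size. For $0<\eta\le1$, the entries of
\[
\tilde A=(A+\eta\Gamma)/\sqrt{1+\eta^2}
\]
have mean $0$ and variance $1$. They are subgaussian with a constant $B$ depending only on $\xi$, and their density is at most $1/\eta$. Take $\eta=e^{-c_0n}$, with $c_0$ from Lemma \ref{lem:reg}. By Proposition \ref{prop:iid} and Theorem \ref{thm:main}, the normal vector $\tilde u$ of $\tilde A$ can be coupled to $U$ so that $\P(\tilde u\ne U)\le Cn^{-1/2}$.

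It remains to compare $\tilde u$ with $u$. Rudelson and Vershynin \cite{RV08} proved that an $n\times n$ matrix of iid copies of $\xi$ has least singular value at most $sn^{-1/2}$ with probability at most $Cs+e^{-cn}$. By interlacing, the $(n-1)$-st singular value of $A$ is at least $1/n$, outside an event of probability $Cn^{-1/2}$. Also $\|\Gamma\|_{\mathrm{op}}\le3\sqrt n$, outside an event of exponentially small probability. Off these two events, $\ker A$ is a line and
\[
\dist(\tilde u,\ker A)\le n|A\tilde u|=n\eta|\Gamma\tilde u|\le3n^{3/2}\eta .
\]
Choose the sign of $u$ so that $\ip u{\tilde u}\ge0$, breaking ties at random. The sign of $\tilde u$ is uniform given $(A,\Gamma)$, so the same is true of $u$, and $u$ has the required law. Off the exceptional events, $|u-\tilde u|\le5n^{3/2}e^{-c_0n}\le e^{-c_0n/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCG} S. Bobkov, G. Chistyakov and F. G\"otze, \emph{Concentration and Gaussian Approximation for Randomized Sums}, Springer, 2023.

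\bibitem{CP} C. Connell and P. Patel, \emph{The circular law for random matrices with intra-row dependence}, arXiv:1801.04659.

\bibitem{Groemer} H. Groemer, \emph{Geometric Applications of Fourier Series and Spherical Harmonics}, Cambridge University Press, 1996.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{JLV} H. Jiang, Y. T. Lee and S. Vempala, \emph{A generalized central limit conjecture for convex bodies}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2266, Springer, 2020.

\bibitem{K07} B. Klartag, \emph{A central limit theorem for convex sets}, Invent. Math. 168 (2007), 91--131.

\bibitem{K23} B. Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inven. Anal. (2023), Paper No. 4.

\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007), 307--358.

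\bibitem{NV} H. H. Nguyen and V. H. Vu, \emph{Normal vector of a random hyperplane}, Int. Math. Res. Not. (2018), no. 6; arXiv:1604.04897.

\bibitem{Paouris} G. Paouris, \emph{Small ball probability estimates for log-concave measures}, Trans. Amer. Math. Soc. 364 (2012), 287--308.

\bibitem{RV08} M. Rudelson and R. Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. 218 (2008), 600--633.

\bibitem{RV13} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18 (2013), no. 82.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{SW} R. Schneider and W. Weil, \emph{Stochastic and Integral Geometry}, Springer, 2008.

\bibitem{Welch} L. R. Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory 20 (1974), 397--399.

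\end{thebibliography}

\end{document}
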